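\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gw}{\mathsf{G}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\bmax}{\beta_{\max}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Best constants for Satterthwaite's approximation]{Best Constants in Wasserstein and Zolotarev Bounds for Satterthwaite's Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

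\begin{abstract}
Bailly, Rapin, Swan and von Sachs bounded the distance between a sum of
independent Gamma variables and its moment-matched Gamma law in terms of a
scale discrepancy $A_N$. We find the best constants in their Wasserstein and
Zolotarev bounds. The Wasserstein constant, which is $2$ in their result, is
the maximum of an explicit function of one variable. It lies between $0.3226$
and $1/3$ and strictly exceeds its large-shape limit. In the Zolotarev metric of
order two, the best bound proportional to $\sigma A_N$, where $\sigma$ is the
standard deviation, is $\frac13\sqrt{2/\pi}\,\sigma A_N$. When the matched
shape $\alpha$ is at most one, we also compute the exact worst-case Kolmogorov
error given the largest scale, which raises the known exponent
$\alpha/(1+\alpha)$ to its optimal value $\alpha$. For larger shapes we find
the limit of the best Kolmogorov constant as $\alpha\to\infty$. The proofs
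write the error of any Gamma sum as a mixture of translates of the first-order
errors of shifted Gamma laws.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The approximation of \citet{Welch} and \citet{Satt} replaces a positive
combination of independent chi-square variables by the Gamma variable with the
same mean and variance. It is a standard way of calibrating variance estimators
and quadratic test statistics. Since it is used at small and moderate degrees
of freedom, the value of an error bound depends on its constant as much as on
its rate.

Explicit bounds were recently obtained by \citet{BRSS}, through kernel
representations of the solution of the Gamma--Stein equation. Their Stein
factors are optimal, but this does not decide whether the resulting
approximation bounds are. Earlier, \citet{LiuXia} bounded the error for Gamma
convolutions by comparing size and zero biasing, and \citet{Zhang} gave density
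bounds for the three-cumulant variant. On the second Wiener chaos, \citet{AEK}
found the order of the Gamma approximation error in a smooth metric, up to
constants which may depend on the shape. \citet{Clark} treats higher-order
matching of a particular Gamma convolution by Gaussian quadrature. None of
these works identifies the best constants for Satterthwaite's approximation,
which is our aim here.

We keep the notation of \citet{BRSS}. The Gamma law with shape $a$ and scale
$b$ is $\mathcal G_{a,b}$, and $\cong$ denotes equality in law. Let
$G_i\sim\mathcal G_{\alpha_i,\beta_i}$, $1\le i\le N$, be independent. We call
$\Gw_N=\sum_iG_i$ a \emph{Gamma sum}. Its approximation is
$U_N\sim\mathcal G_{\alpha,\beta}$, where
\[
 \mu:=\alpha\beta=\sum_i\alpha_i\beta_i,\qquad
 \sigma^2:=\alpha\beta^2=\sum_i\alpha_i\beta_i^2 .
\]
For positive variables $X,Y$ with equal means, finite variances and
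distribution functions $F_X,F_Y$, the Wasserstein, Zolotarev and Kolmogorov
distances have the classical expressions
\[
 d_1(X,Y)=\|F_X-F_Y\|_1,\quad
 d_2(X,Y)=\int_0^\infty\Big|\int_0^x(F_X-F_Y)\Big|\,dx,\quad
 \dK(X,Y)=\|F_X-F_Y\|_\infty .
\]
Put $A_N=\max_i|\beta_i/\beta-1|\beta_i$ and
$B_N=\max_i|\beta_i/\beta-1|\beta_i^2$. Theorem~3.1 of \citet{BRSS} gives
\begin{equation}\label{eq:old}
 d_1(\Gw_N,U_N)\le2A_N,\qquad
 d_2(\Gw_N,U_N)\le2B_N+\sqrt\alpha\,e_\alpha\,\sigma A_N,
\end{equation}
where $e_\alpha$ is a Stein factor with $\sqrt\alpha\,e_\alpha\to\sqrt{\pi/8}$.
It also gives Kolmogorov bounds of order $(A_N/\beta)^{\alpha/(1+\alpha)}$ for
$\alpha\le1$ and $(A_N/\sigma)^{1/2}$ for $\alpha\ge1$.

Our first result is that, for every Gamma sum,
\[
 d_1(\Gw_N,U_N)\le\gamma_*A_N,\qquad
 d_2(\Gw_N,U_N)\le\frac13\sqrt{\frac2\pi}\,\sigma A_N,
\]
and that neither constant can be lowered. The number $\gamma_*$ is defined in
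\eqref{eq:gamma} and satisfies
\[
 0.3226\ldots=\frac4{3\sqrt{2\pi e}}<\gamma_*<\frac13 .
\]
Thus the first bound in \eqref{eq:old} can be divided by $6$, but not by $6.2$.
In the second, $B_N$ can be dropped, and the remaining term is too large by the
asymptotic factor $3\pi/4$. The value $4/(3\sqrt{2\pi e})$ is the one suggested
by the first Edgeworth term. The worst case for $d_1$ is slightly larger and
occurs at a finite shape.

Our second result concerns the Kolmogorov distance. For $0<\alpha\le1$ we find
its exact supremum when $\alpha$, $\beta$ and the largest scale are given. It
implies
\[
 \dK(\Gw_N,U_N)\le\frac{(\alpha A_N/\beta)^\alpha}{\Gamma(\alpha+1)},
\]
with optimal exponent and constant for each such $\alpha$. As
$\alpha\to\infty$, the best constant in $\dK\le CA_N/\sigma$ tends to
$1/(3\sqrt{2\pi})$. We do not determine it for fixed $\alpha>1$.

We do not use Stein's method. We deform $\Gw_N$ into $U_N$, two summands at a
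time, and differentiate the Laplace transform along the way. This kind of
interpolation goes back at least to \citet{SB} and was developed by \citet{RS}
and \citet{Hallman}. The last paper finds shifted Gamma laws to be extremal for
far tail probabilities when the variance and the largest scale are given. The
new ingredient here is Lemma~\ref{lem:factor}. It shows that the derivative
along any of our deformations is the derivative along a shifted Gamma family,
convolved with a measure of mass at most one.

Section~\ref{sec:rep} states this representation and the estimates on its
kernel. Section~\ref{sec:main} proves the main theorems, and
Section~\ref{sec:satt} restates them for weighted chi-square sums.
Section~\ref{sec:outlook} lists open questions. The proofs for
Section~\ref{sec:rep} are in Appendix~\ref{app}.

\section{A mixture representation of the error}\label{sec:rep}

Let $X_a\sim\mathcal G_{a,1}$ have density $p_a$ and distribution function
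$P_a$, and let $\ee$ be a standard exponential variable. Variables that are
added or multiplied are independent unless we say otherwise. Write
$E_1(x)=\int_x^\infty u^{-1}e^{-u}\,du$. Our kernel is
\begin{equation}\label{eq:g}
 g_a(x):=(a+x)p_a(x)+2a\,\partial_aP_a(x)
 =a\big(p_a+p_{a+1}-2\,p_a*E_1\big)(x),\qquad x>0,
\end{equation}
extended by zero to $x\le0$. The two expressions agree because $E_1$ has
Laplace transform $s^{-1}\log(1+s)$. The second shows that $a\mapsto g_a$ is
continuous in $L^1$ and that $\|g_a\|_1\le4a$. Set
\begin{equation}\label{eq:gamma}
 \gamma(a):=\int_0^\infty|g_a(x)|\,dx,\qquad
 \gamma_*:=\sup_{a>0}\gamma(a),\qquad
 \gamma_\infty:=\frac4{3\sqrt{2\pi e}} .
\end{equation}

For $0\le r<1$ and $s\in\mathbb C\setminus(-\infty,-1]$, define
\begin{equation}\label{eq:L}
 L_r(s):=\int_0^s\frac{u^2\,du}{(1+u)^2(1+ru)}
 =\frac1{(1-r)^2}\Big\{\frac{\log(1+rs)}r-(2-r)\log(1+s)
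 +\frac{(1-r)s}{1+s}\Big\},
\end{equation}
where the first term in braces is $s$ when $r=0$. The Laplace transform of
$g_a$ is $a(1+s)^{-a}L_0(s)/s$. Comparing power series gives
\begin{equation}\label{eq:xi}
 \frac{3L_0(s)}{s^3}=\int_0^1\frac{3y^2\,dy}{(1+ys)^2}=\frac{\psi(s)}{1+s},
 \qquad \psi(s):=\int_0^1\frac{6y(1-y)}{1+ys}\,dy .
\end{equation}
Hence $3L_0(s)/s^3$ is the Laplace transform of a variable
\[
 \xi\cong RX_2\cong\ee+\zeta,
\]
where $R$ has density $3y^2$ on $(0,1)$ and $\zeta\ge0$ has Laplace transform
$\psi$. If $q_a$ is the density of $X_a+\xi$, then
\begin{equation}\label{eq:gq}
 g_a=\frac a3\,q_a''
\end{equation}
in the sense of distributions on $\R$.

The next lemma reduces general Gamma sums to the case $r=0$.

\begin{lem}[Factorization]\label{lem:factor}
For $0\le r<1$, the function $L_r/L_0$ is the Laplace transform of a
probability measure on $[0,\infty)$.
\end{lem}

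We measure the spread of the scales by
\[
 \bmax:=\max_i\beta_i,\quad \kappa_N:=\frac{\bmax}\beta,\quad
 D_N:=\bmax-\beta,\quad
 T_N:=\sum_i\alpha_i\beta_i(\beta_i-\beta)^2=\sum_i\alpha_i\beta_i^3-\alpha\beta^3 .
\]
Thus $2T_N$ is the difference between the third cumulants of $\Gw_N$ and $U_N$.
Since $\sum_i\alpha_i\beta_i^3\le\bmax\sigma^2$,
\begin{equation}\label{eq:TDA}
 T_N/\sigma^2\le D_N\le\kappa_ND_N\le A_N .
\end{equation}

\begin{prop}[Mixture representation]\label{prop:rep}
For $\beta\le t\le\bmax$ there are numbers $0<a_t\le\sigma^2/t^2$ and
$0\le r_t<1$, and random variables $Y_t\ge0$, such that for almost every $x$,
\begin{align}
 F_{U_N}(x)-F_{\Gw_N}(x)
 &=\int_\beta^{\bmax}\frac{1-r_t}t\,
   \E\Big[g_{a_t}\Big(\frac{x-Y_t}t\Big)\Big]\,dt\label{eq:rep1}\\
 &=\frac13\int_\beta^{\bmax}\theta_t\,v_t''(x)\,dt .\label{eq:rep2}
\end{align}
Here $\theta_t=a_tt^2(1-r_t)$ has integral $T_N$. The function $v_t$ is the
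density of $W_t+t\ee+Y_t'$, where $Y'_t\ge0$ and $W_t$ is a Gamma sum with mean
$\mu$, variance $\sigma^2$ and largest scale $t$. Moreover
$\E e^{-s\Gw_N}\le\E e^{-sU_N}$ for $s\ge0$.
\end{prop}

All our lower bounds come from the shifted Gamma variables
\[
 S_\kappa:=\alpha\beta(1-1/\kappa)+\kappa\beta X_{\alpha/\kappa^2},
 \qquad\kappa>1,
\]
which have mean $\mu$ and variance $\sigma^2$.

\begin{lem}[Extremal family]\label{lem:ext}
Fix $\alpha,\beta>0$ and let $U\sim\mathcal G_{\alpha,\beta}$. Each $S_\kappa$
is a limit in law of Gamma sums with $N=2$, matched parameters
$(\alpha,\beta)$, $\kappa_N=\kappa$ and $A_N=\beta\kappa(\kappa-1)$. If
$\beta=1$, then $(F_U-F_{S_\kappa})/(\kappa-1)\to g_\alpha$ in $L^1$ as
$\kappa\downarrow1$.
\end{lem}

Finally, we need two estimates on the kernel.

\begin{prop}\label{prop:gamma}
The supremum $\gamma_*$ is attained, $\gamma(a)\to\gamma_\infty$ as
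$a\to\infty$, and $\gamma_\infty<\gamma_*<1/3$.
\end{prop}

\begin{lem}\label{lem:neg}
If $0<a\le1$, then $g_a\ge-0.381$.
\end{lem}

\section{Sharp bounds for sums of independent Gamma variates}\label{sec:main}

\begin{thm}\label{thm:main}
Every Gamma sum satisfies
\begin{gather*}
 d_1(\Gw_N,U_N)\le\gamma_*D_N\le\gamma_*A_N,\\
 d_2(\Gw_N,U_N)\le\frac13\sqrt{\frac2\pi}\,\frac{T_N}\sigma
 \le\frac13\sqrt{\frac2\pi}\,\sigma D_N
 \le\frac13\sqrt{\frac2\pi}\,\sigma A_N .
\end{gather*}
Neither constant can be replaced by a smaller absolute constant, even for
$N=2$ and in the bounds involving $A_N$.
\end{thm}

The $d_2$ bound uses the following density estimate.

\begin{lem}\label{lem:density}
Let $W$ be a Gamma sum with variance $\sigma^2$ and all scales at most $t$.
Then the density $f_t$ of $W+t\ee$ satisfies
$\|f_t'\|_1=2\|f_t\|_\infty\le\sqrt{2/\pi}/\sigma$.
\end{lem}

\begin{proof}
Use the notation of the Introduction for the parameters of $W$, and let $U$ be
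its approximation. Let $f$ and $f_c$ be the densities of $W$ and $W+c\ee$, so
that $cf_c'=f-f_c$ on $(0,\infty)$. Differentiating the Laplace transform of
$W$ gives the first identity below, and integrating it gives the second:
\begin{equation}\label{eq:bias}
 xf(x)=\sum_i\alpha_i\beta_if_{\beta_i}(x),\qquad
 \E[(\mu-W)\mathbf 1_{\{W\le x\}}]=\sum_i\alpha_i\beta_i^2f_{\beta_i}(x).
\end{equation}
Gamma sums are self-decomposable, hence unimodal \citep{Yamazato}. So
$\|f_t'\|_1=2f_t(z)$ for a mode $z>0$ of $f_t$, and $f(z)=f_t(z)$. Laplace
transforms also show that $f_c(x)-f_t(x)=(t-c)\E f_t'(x-c\ee)$. Therefore
$f_c(z)\ge f_t(z)$ for $c\le t$, and \eqref{eq:bias} at $x=z$ yields
\begin{equation}\label{eq:mode}
 z\ge\mu,\qquad \sigma^2f_t(z)\le\E(\mu-W)_+ .
\end{equation}

Now apply Proposition~\ref{prop:rep} to $W$, with integration variable $u$. The
first part of \eqref{eq:mode}, applied to $W_u$, shows that the density of
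$W_u+u\ee$ is nondecreasing on $(-\infty,\mu]$. Adding $Y_u'\ge0$ preserves
this property, so $v_u'(\mu)\ge0$. Integrating \eqref{eq:rep2} over $(0,\mu)$
and using Stirling's inequality, we obtain
\[
 \E(\mu-W)_+\le\E(\mu-U)_+
 =\alpha\beta\,\frac{\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}
 \le\frac\sigma{\sqrt{2\pi}} .
\]
The second part of \eqref{eq:mode} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Taking $L^1$ norms in \eqref{eq:rep1} gives
\[
 d_1(\Gw_N,U_N)\le\int_\beta^{\bmax}(1-r_t)\gamma(a_t)\,dt\le\gamma_*D_N .
\]
Convolution with a probability measure does not increase $L^1$ norms, so
Lemma~\ref{lem:density} gives $\|v_t'\|_1\le\sqrt{2/\pi}/\sigma$. By
\eqref{eq:rep2},
\[
 d_2(\Gw_N,U_N)\le\frac13\int_\beta^{\bmax}\theta_t\|v_t'\|_1\,dt
 \le\frac13\sqrt{\frac2\pi}\,\frac{T_N}\sigma .
\]
The other upper bounds follow from \eqref{eq:TDA}.

Suppose that $d_1\le C_1A_N$ and $d_2\le C_2\sigma A_N$ whenever $N=2$. Take
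$\beta=1$. By Lemma~\ref{lem:ext} and Fatou's lemma,
\[
 d_1(S_\kappa,U)\le C_1\kappa(\kappa-1),\qquad
 d_2(S_\kappa,U)\le C_2\sqrt\alpha\,\kappa(\kappa-1).
\]
Divide by $\kappa-1$ and let $\kappa\downarrow1$. The first inequality gives
$C_1\ge\gamma(\alpha)$ for every $\alpha$. The second gives, by \eqref{eq:gq}
and Fatou's lemma,
\[
 C_2\ge\tfrac13\sqrt\alpha\,\|q_\alpha'\|_1
 \ge\tfrac23\sqrt\alpha\,\|q_\alpha\|_\infty .
\]
As $\alpha\to\infty$, the variable $(X_\alpha+\xi-\alpha)/\sqrt\alpha$ is
asymptotically standard normal. Hence
$\liminf\sqrt\alpha\,\|q_\alpha\|_\infty\ge1/\sqrt{2\pi}$, and
$C_2\ge\frac13\sqrt{2/\pi}$.
\end{proof}

We turn to the Kolmogorov distance, beginning with small shapes. We shall use
the function
\[
 M(a):=\|p_{a+1}\|_\infty=\frac{a^ae^{-a}}{\Gamma(a+1)} .
\]
The classical bounds $\log a<(\log\Gamma)'(a+1)<\log a+1/(2a)$ show that $M$
decreases from $M(0+)=1$ and that $\sqrt a\,M(a)$ increases.

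\begin{thm}\label{thm:small}
Every Gamma sum with matched shape $0<\alpha\le1$ satisfies
\begin{equation}\label{eq:small}
 \dK(\Gw_N,U_N)\le P_\alpha\big(\alpha(1-1/\kappa_N)\big)
 \le\frac{(\alpha A_N/\beta)^\alpha}{\Gamma(\alpha+1)} .
\end{equation}
The middle term is the supremum of the distance over Gamma sums with given
$\alpha$, $\beta$ and $\kappa_N$. For each $\alpha\in(0,1]$, the constant in the
last term cannot be lowered, and no bound $C(A_N/\beta)^\eta$ with
$\eta>\alpha$ holds.
\end{thm}

\begin{proof}
Take $\beta=1$ and $\kappa=\kappa_N>1$, and put $y=1-1/\kappa$ and $s=\alpha y$.
The second inequality in \eqref{eq:small} follows from $y\le A_N$ and
$P_\alpha(x)\le x^\alpha/\Gamma(\alpha+1)$. Since $F_{S_\kappa}(s)=0$, we have
$\dK(S_\kappa,U_N)\ge P_\alpha(s)$. Also
$P_\alpha(s)\sim(\alpha\kappa(\kappa-1))^\alpha/\Gamma(\alpha+1)$ as
$\kappa\downarrow1$. By Lemma~\ref{lem:ext}, all the assertions follow once we
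prove $|P_\alpha-F_{\Gw_N}|\le P_\alpha(s)$.

\emph{Step 1: the bound on $P_\alpha-F_{\Gw_N}$.}
Let $B$ equal $\beta_i$ with probability $\alpha_i\beta_i/\alpha$. Then
$\E B=1$ and $(B-1)_+\le yB$, so
\[
 \alpha\E(1-B)_+=\alpha\E(B-1)_+\le s .
\]
Put $n_b(x)=E_1(x/b)/b$. The L\'evy measures of $\Gw_N$ and $U_N$ give
$(x,\infty)$ the masses $\alpha\E n_B(x)$ and $\alpha n_1(x)$. For $b\le1$ we
have $bn_b\le n_1$, that is, $n_b\le n_1+(1-b)n_b$. The function
$e^{-z}-E_1(z)$ is largest at $z=1$, where it equals $0.148\ldots<1/6$. Hence,
for $1<b\le\kappa$,
\[
 n_b(x)-n_1(x)=\int_1^b\frac{e^{-x/c}-E_1(x/c)}{c^2}\,dc
 \le(b-1)\min\{\tfrac16,e^{-x/\kappa}\}.
\]
Together these give
\[
 \alpha\E n_B(x)\le\alpha n_1(x)+\alpha\E[(1-B)_+n_B(x)]
 +s\min\{\tfrac16,e^{-x/\kappa}\}.
\]
The second term is the L\'evy tail of a Gamma sum $Z_1$ with $\E Z_1\le s$. The
third is that of a compound Poisson variable $Z_2$ with rate $\lambda=s/6$. A
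nonnegative infinitely divisible variable without drift can be realized by
summing its inverse L\'evy tail over the points of a unit Poisson process. It
follows that $\Gw_N$ is stochastically smaller than $U_N+Z_1+Z_2$, and so
\[
 P_\alpha(x)-F_{\Gw_N}(x)\le(1-e^{-\lambda})P_\alpha(x)
 +e^{-\lambda}\E[P_\alpha(x)-P_\alpha(x-Z_1)].
\]
Only $x>s$ needs attention. Since $P_\alpha$ is concave on $[0,\infty)$, we have
$P_\alpha(x)-P_\alpha(x-z)\le P_\alpha(x)z/x$ for all $z\ge0$. The right-hand
side is therefore at most
\begin{equation}\label{eq:step1}
 se^{-\lambda}P_\alpha(x)\Big(\frac1x+\lambda'\Big),\qquad
 \lambda':=\frac{e^\lambda-1}s\le\frac12 .
\end{equation}
This function of $x$ is nonincreasing, because
\[
 \frac{P_\alpha(x)}{xp_\alpha(x)}=\int_0^1u^{\alpha-1}e^{x(1-u)}\,du
 \ge1+\frac x2\ge1+\lambda'x .
\]
At $x=s$, the function in \eqref{eq:step1} equals $P_\alpha(s)$.

\emph{Step 2: the bound on $F_{\Gw_N}-P_\alpha$.}
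We first note that $P_\alpha(\alpha y)\ge1-e^{-y}$. Indeed, the ratio of the
derivatives of the two sides is proportional to $(ye^{-y})^{\alpha-1}$, which is
nonincreasing on $(0,1]$. The ratio of the two sides is then nonincreasing as
well. At $y=1$ it is at least one, since $a\mapsto P_a(a)$ decreases
\citep{Chojnacki}.

In \eqref{eq:rep1} we have $a_t\le\alpha\le1$. Lemma~\ref{lem:neg} thus gives
\[
 F_{\Gw_N}-P_\alpha\le0.381\log\kappa=-0.381\log(1-y).
\]
This bound is convex in $y$, while $1-e^{-y}$ is concave, and both vanish at
$y=0$. At $\kappa=3.9$ they equal $0.518\ldots$ and $0.524\ldots$ respectively.
This settles $\kappa\le3.9$.

For $\kappa>3.9$ it suffices to show $F_{\Gw_N}-P_\alpha\le0.52$. Write
$M=M(\alpha)$. The last assertion of Proposition~\ref{prop:rep} and Chernoff's
bound give
\[
 F_{\Gw_N}(x)\le(x/\alpha)^\alpha e^{\alpha-x}=p_{\alpha+1}(x)/M,
 \qquad 0<x\le\alpha .
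\]
For $x\ge\alpha$ we use $F_{\Gw_N}(x)-P_\alpha(x)\le1-P_\alpha(\alpha)$. So it is
enough to bound $p_{\alpha+1}/M-P_\alpha$ on $(0,\alpha]$. Its derivative
$p_\alpha(x)\{(1-x/\alpha)/M-1\}$ shows that the maximum is at $x=\alpha(1-M)$.
Using $P_\alpha\ge p_{\alpha+1}+p_{\alpha+2}$ and $(1-M)e^M\le e^{-M^2/2}$, we
find that this maximum is at most
\[
 e^{-\alpha M^2/2}(1-M)\Big(1-\frac{\alpha M}{1+\alpha}\Big).
\]
If $\alpha\le1/2$, this is at most $1-M(1/2)<0.517$. If $1/2\le\alpha\le1$, then
$M\ge1/e$, $\sqrt\alpha M\ge0.342$ and $\sqrt\alpha/(1+\alpha)\ge0.471$, so it
is less than $0.51$.
\end{proof}

For large shapes we have the following complement.

\begin{prop}\label{prop:large}
If $\sigma^2>2\bmax^2$, then
\[
 \dK(\Gw_N,U_N)\le\frac{T_N}{3\sqrt{2\pi}\,(\sigma^2-2\bmax^2)^{3/2}} .
\]
Let $C(\alpha)$ be the supremum of $\sigma\dK(\Gw_N,U_N)/A_N$ over all Gamma
sums with matched shape $\alpha$ and $A_N>0$. Then
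$C(\alpha)\to1/(3\sqrt{2\pi})$ as $\alpha\to\infty$.
\end{prop}

\begin{proof}
Put $k=\sigma^2/t^2>2$. Since $\log(1+x)/x$ decreases and $W_t$ has no scale
above $t$, the Fourier transform of $v_t$ has modulus at most
$(1+t^2\omega^2)^{-(k+1)/2}$. By inversion,
\[
 \|v_t''\|_\infty\le\frac1{4\sqrt\pi\,t^3}\,
 \frac{\Gamma(k/2-1)}{\Gamma(k/2+1/2)}
 \le\frac1{\sqrt{2\pi}\,(\sigma^2-2t^2)^{3/2}},
\]
where we used $\Gamma(c+3/2)/\Gamma(c)=\E X_c^{3/2}\ge c^{3/2}$. Now apply
\eqref{eq:rep2}.

If $A_N\ge8\sigma$, then $\sigma\dK/A_N\le1/8<1/(3\sqrt{2\pi})$. Otherwise
$\kappa_N(\kappa_N-1)\le8\sqrt\alpha$, so
$\bmax^2/\sigma^2=\kappa_N^2/\alpha\to0$ uniformly. With \eqref{eq:TDA}, this
proves $\limsup C(\alpha)\le1/(3\sqrt{2\pi})$. Conversely,
Lemma~\ref{lem:ext} gives
$C(\alpha)\ge\sqrt\alpha\|g_\alpha\|_\infty=\frac13\alpha^{3/2}\|q_\alpha''\|_\infty$.
The functions $\alpha^{3/2}q_\alpha''(\alpha+z\sqrt\alpha)$ converge in the sense
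of distributions to the second derivative of the standard normal density, whose
supremum norm is $1/\sqrt{2\pi}$. This gives the lower limit.
\end{proof}

\section{Satterthwaite approximations}\label{sec:satt}

The pooled variances, time series sample variances, Wishart traces and
repeated-measures statistics in \citet[Section~4]{BRSS} all have the law of
$W=\sum_i\tau_i\chi^2_{m_i}$, with independent terms and $\tau_i>0$. Put
\[
 \tau=\frac{\sum_im_i\tau_i^2}{\sum_im_i\tau_i},\qquad
 \nu=\frac{\sum_im_i\tau_i}\tau,\qquad
 \kappa=\frac{\max_i\tau_i}\tau .
\]
Substituting $\alpha=\nu/2$ and $\beta=2\tau$ in Section~\ref{sec:main} gives the
following.

\begin{cor}\label{cor:chi}
With $U\sim\mathcal G_{\nu/2,2\tau}$,
\[
 d_1(W,U)\le\frac23(\kappa-1)\tau,\qquad
 d_2(W,U)\le\frac43\sqrt{\frac\nu\pi}\,(\kappa-1)\tau^2,
\]
and
\[
 \dK(W,U)\le
 \begin{cases}
 \P[U\le\nu\tau(1-1/\kappa)],&\nu\le2,\\[1ex]
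 \dfrac{\kappa-1}{3\sqrt{\pi\nu}}\Big(1-\dfrac{4\kappa^2}\nu\Big)^{-3/2},
 &\nu>4\kappa^2 .
 \end{cases}
\]
\end{cor}

\begin{rem}
Little can be gained from the restriction to chi-square summands. Fix $a$ with
$2a$ an integer, and take $\beta=1$ and $\alpha=a\kappa^2$. Then $S_\kappa$ is a
limit of weighted chi-square sums, obtained by replacing its shift $s$ by
$s\chi_m^2/m$, and the matched parameters converge too. Letting
$\kappa\downarrow1$ as in the proof of Theorem~\ref{thm:main}, and then
$a\to\infty$, shows that the constant $4/3$ is optimal. It also shows that $2/3$
cannot be replaced by anything below $2\gamma_\infty=0.645\ldots$.
\end{rem}

\section{Outlook}\label{sec:outlook}

Three questions remain open. First, the $d_2$ bound keeps its sharp constant when
$D_N$ is replaced by the smaller quantity $T_N/\sigma^2$. We do not know whether
this is true of the $d_1$ bound. Second, the constant $C(\alpha)$ of
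Proposition~\ref{prop:large} is unknown for fixed $\alpha>1$. Its lower bound
$\sqrt\alpha\|g_\alpha\|_\infty$ is a natural candidate. Third, we have no closed
form for $\gamma_*$, and we have not shown that the shape attaining it is unique.

\appendix

\section{Proofs from Section~\ref{sec:rep}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Let $0<r<1$ and $m=L_r/L_0$. The function $\psi$ is positive on $(-1,\infty)$ and
has nonzero imaginary part off the real axis. By \eqref{eq:xi}, $m$ is therefore
analytic on $\mathbb C\setminus(-\infty,-1]$. It is positive on $(-1,\infty)$, and
$m(0)=1$. We show that $\Im m\le0$ in the upper half-plane. This makes $m$ a
Stieltjes function \citep[Chapter~7]{SSV}, hence completely monotone, and
Bernstein's theorem gives the lemma.

Let $s$ tend to $-t$ from above, with $t>1$ and $t\ne1/r$. By \eqref{eq:L}, the
boundary values are $L_0=x_0-2\pi i$ and $(1-r)^2L_r=x_r+iy_r$, where
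\begin{gather*}
 x_0=-t+\frac t{t-1}-2\log(t-1),\qquad
 x_r=\frac{\log|1-rt|}r-(2-r)\log(t-1)+\frac{(1-r)t}{t-1},\\
 y_r=-(2-r)\pi\quad(t<1/r),\qquad y_r=\pi(1-r)^2/r\quad(t>1/r).
\end{gather*}
So $\Im m$ has the sign of $I=2x_r+x_0y_r/\pi$. If $t<1/r$, then
\[
 I=\frac2r\log(1-rt)+(2-r)t-\frac{rt}{t-1}<0,
\]
because $\log(1-rt)\le-rt$. If $t>1/r$, put $q=(rt-1)/(t-1)\in(0,1)$. Then
\[
 rI=2\log q+(1+r)(1-q)-(1-r)^2t<0,
\]
because $\log q\le q-1$.

In the closed upper half-plane, $m(s)\to1/(1-r)$ as $s\to-1$, and $m(s)\to0$ as
$s\to\infty$. Thus the harmonic function $\Im m$ has a nonpositive limit at every
boundary point except $-1/r$, near which it grows at most logarithmically. The
Phragm\'en--Lindel\"of principle gives $\Im m\le0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rep}]
Combine summands with equal scales. If only one remains, then $\Gw_N\cong U_N$
and there is nothing to prove. Otherwise take the two summands with the largest
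scales. Let $b$ be the smaller of their scales, and let $m_1,m_2$ be their total
mean and variance. Replace them by summands with laws $\mathcal G_{a_t,t}$ and
$\mathcal G_{c_t,b}$, where
\begin{equation}\label{eq:path}
 a_t=\frac{m_2-bm_1}{t(t-b)},\qquad c_t=\frac{tm_1-m_2}{b(t-b)} .
\end{equation}
This preserves $m_1$ and $m_2$, and changes nothing when $t=\bmax$. Let $t$
decrease to $m_2/m_1>b$. At that point $c_t=0$, so the pair has become a single
summand, whose scale is still the largest. Repeat until one summand is left. We
obtain Gamma sums $W_t$, $\beta\le t\le\bmax$, with mean $\mu$, variance
$\sigma^2$ and largest scale $t$. They satisfy $W_\beta\cong U_N$,
$W_{\bmax}\cong\Gw_N$ and $a_tt^2\le\sigma^2$.

Within each stage put $r_t=b/t$. From \eqref{eq:path},
\[
 \partial_ta_t=-\frac{a_t}t\,\frac{2-r_t}{1-r_t},\qquad
 \partial_tc_t=\frac{a_t}t\,\frac1{r_t(1-r_t)} .
\]
Differentiating $a_t\log(1+ts)+c_t\log(1+bs)$ and using \eqref{eq:L}, we get
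\begin{equation}\label{eq:deriv}
 -\partial_t\log\E e^{-sW_t}=\frac{a_t}t(1-r_t)L_{r_t}(ts).
\end{equation}
The right-hand side is nonnegative for $s\ge0$, which proves the inequality
between Laplace transforms. Integrating in $t$ and comparing the coefficients of
$s^3$ gives $\int\theta_t\,dt=T_N$.

By Lemma~\ref{lem:factor}, there is a variable $Z_t\ge0$ with Laplace transform
$L_{r_t}/L_0$. Write $W_t=tX_{a_t}+W_t'$ and set $Y_t=W_t'+tZ_t$. The law of $Y_t$
is weakly continuous in $t$ within each stage. Identity \eqref{eq:deriv} becomes
\[
 -\partial_t\frac{\E e^{-sW_t}}s
 =(1-r_t)\cdot\frac{a_t(1+ts)^{-a_t}L_0(ts)}{ts}\cdot\E e^{-sY_t}.
\]
The middle factor is the Laplace transform of $t^{-1}g_{a_t}(x/t)$, and
$s^{-1}\E e^{-sW_t}$ is that of $F_{W_t}$. Integration in $t$ and uniqueness of
Laplace transforms prove \eqref{eq:rep1}. The bound $\|g_a\|_1\le4a$ justifies
Fubini's theorem. By \eqref{eq:gq}, \eqref{eq:rep2} holds with $v_t$ the density
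of
\[
 t(X_{a_t}+\xi)+Y_t\cong W_t+t\ee+t(\zeta+Z_t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ext}]
Use \eqref{eq:path} with $m_1=\mu$, $m_2=\sigma^2$, $t=\kappa\beta$ and
$b\downarrow0$. Then $a_t\to\alpha/\kappa^2$, while the other summand has mean
tending to $\alpha\beta(1-1/\kappa)$ and variance tending to zero. For small $b$,
the maximum defining $A_N$ is attained at the scale $\kappa\beta$. This proves the
first assertion.

For $\beta=1$ we have
$-\log\E e^{-sS_t}=\alpha(1-1/t)s+\alpha t^{-2}\log(1+ts)$. This satisfies
\eqref{eq:deriv} with $r_t=0$ and $a_t=\alpha/t^2$. As above,
\[
 F_U(x)-F_{S_\kappa}(x)
 =\int_1^\kappa\frac1t\,g_{\alpha/t^2}\Big(\frac{x-\alpha(1-1/t)}t\Big)\,dt .
\]
The integrand is continuous in $(\alpha,t)$ with values in $L^1$, which proves the
second assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gamma}]
Let $\varphi$ be the standard normal density, so that
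$\gamma_\infty=4\varphi(1)/3$. We use $\gamma(a)=\frac a3\|q_a''\|_1$ throughout.

\emph{Step 1: the lower bound.}
The variable $X_a+\xi$ has variance $v=a+27/20$. Let $f$ be its standardized
density and put $u=a^{-1/2}$. The third and fourth standardized cumulants are
$2u+O(u^3)$ and $6u^2+O(u^4)$. The variable $\xi$ has exponential moments, and the
Fourier transform of $f$ is bounded in modulus by $(1+\omega^2/v)^{-a/2}$. Fourier
inversion thus gives the differentiated Edgeworth expansion
\[
 -f'=\varphi\cdot\Big\{H_1+\frac u3H_4+u^2\Big(\frac{H_5}4+\frac{H_7}{18}\Big)\Big\}
 +o(u^2)
\]
uniformly on $\R$, where the $H_k$ are the monic Hermite polynomials. At $1$, the
polynomials $H_2,H_3,H_4,H_5,H_7$ take the values $0,-2,-2,6,-20$. Taylor's formula
then yields
\[
 \mp f'(\pm1-u)=\varphi(1)\Big(1\mp\frac23u+\frac{25}{18}u^2\Big)+o(u^2).
\]
Since $\|f''\|_1\ge2\{f'(-1-u)-f'(1-u)\}$,
\begin{equation}\label{eq:over}
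 \gamma(a)\ge\gamma_\infty\,\frac a{a+27/20}
 \Big(1+\frac{25}{18a}+o(a^{-1})\Big)
 =\gamma_\infty\Big(1+\frac7{180a}+o(a^{-1})\Big).
\end{equation}
Hence $\gamma_*>\gamma_\infty$.

For the upper bound, we find a Gamma law which is a convolution factor of the law
of $X_a+\xi$. Step~2 estimates the second derivative of a Gamma density, Step~3
identifies the available factors, and Step~4 combines the two.

\emph{Step 2: Gamma densities.}
For $n>1$, the inflection points of $p_{n+1}$ are $n\pm\sqrt n$. Evaluating
$p_{n+1}'$ there gives
\[
 \|p_{n+1}''\|_1=\frac{4\varphi(1)Q(n)}{ne^{\rho(n)}},\qquad
 Q(n):=\frac{J(n^{-1/2})+J(-n^{-1/2})}2,
\]
where $\Gamma(n+1)=\sqrt{2\pi n}\,(n/e)^ne^{\rho(n)}$ and
\[
 J(z):=\exp\Big\{\frac12+\frac1z+\Big(\frac1{z^2}-1\Big)\log(1-z)\Big\}
 =\exp\Big\{-\int_0^12x\log(1-zx)\,dx\Big\}.
\]
Stirling's bound $\rho(n)\ge1/(12n)-1/(360n^3)$ implies
$e^{\rho(n)}\ge1+1/(12n)$. Thus
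\begin{equation}\label{eq:Lambda}
 \|p_{n+1}''\|_1\le\frac{4\varphi(1)}{\Lambda(n)},\qquad
 \Lambda(n):=\frac{n+1/12}{Q(n)} .
\end{equation}
Since $\xi\cong\ee+\zeta$, we have $\gamma(a)\le\gamma_\infty a/\Lambda(a)$ for
$a>1$. With \eqref{eq:over}, this shows $\gamma(a)\to\gamma_\infty$. As $\gamma$ is
continuous and $\gamma(a)\le4a$, its supremum is attained.

By the Markov--Krein identity \citep{CR}, $J(z)=\E(1-z\Theta)^{-1}$, where
$\Theta\in[0,1]$ is the mean of a Dirichlet process with parameter measure
$2x\,dx$ on $[0,1]$. So $n/Q(n)$ and $1/Q(n)$ are the harmonic means of
$n-\Theta^2$ and $1-\Theta^2/n$. Harmonic means of positive concave functions are
concave, so $\Lambda$ is concave on $[1,\infty)$. Its slope is at least one,
because $\Lambda(n)\sim n$. At $n=1,\frac54,\frac{25}{16},\frac94$ its values are
$0.4258\ldots$, $0.7603\ldots$, $1.1028\ldots$, $1.8171\ldots$. Therefore
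$\Lambda\ge\Lambda_0$, where $\Lambda_0$ is the increasing concave polygonal
function through
\[
 (1,\,0.425),\quad(\tfrac54,\,0.760),\quad(\tfrac{25}{16},\,1.102),\quad
 (\tfrac94,\,1.817),
\]
continued with slope one.

\emph{Step 3: the L\'evy measure of $X_a+\xi$.}
For $y>0$ put
\[
 h(y)=\log y+\frac{y-1/y}2,\qquad
 \Xi(y)=\frac12+\frac1\pi\arctan\frac{h(y)}\pi .
\]
Then $\Xi$ is a distribution function on $(0,\infty)$. By \eqref{eq:xi} and the
boundary value of $L_0$ found in the proof of Lemma~\ref{lem:factor},
$\psi(-1-y+i0)$ is a positive multiple of $-h(y)-i\pi$. Its argument is
$-\pi\Xi(y)$. The imaginary part of $-\log\psi$ lies in $(0,\pi)$ on the upper
half-plane, and $\psi(0)=1$. Its Nevanlinna representation is therefore
\[
 -\log\psi(s)=\int_0^\infty\Big(\frac1{1+y}-\frac1{1+y+s}\Big)\Xi(y)\,dy .
\]
It follows that $X_a+\xi$ is infinitely divisible with L\'evy density
\begin{equation}\label{eq:levy}
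 x^{-1}e^{-x}\{a+1+K(x)\},\qquad K(x):=\int_0^\infty e^{-xy}\,d\Xi(y).
\end{equation}

We claim that $\Xi'$ decreases. We have
\[
 \frac1{2\Xi'(y)}=\frac{\pi^2y^2}{(1+y)^2}+k(y)^2,\qquad
 k(y):=\frac{y\log y}{1+y}+\frac{y-1}2,
\]
and $(1+y)^2k'(y)=\log y+\frac32+2y+\frac12y^2$. For $y\ge1$, both $k$ and $k'$ are
nonnegative. For $y<1$, we have $-1<k<0$ and
$(1+y)^2k'\le(\sqrt e+\frac52)y<\pi^2y/(1+y)$. In both cases
$\pi^2y(1+y)^{-3}+kk'>0$, which proves the claim.

Consequently, the conditional mean of $\Xi$ on any interval is at most the
midpoint. Apply Jensen's inequality on the intervals with endpoints
$0,\frac18,\frac14,\frac12,1,2,4,8$, and round their masses down. This gives
$K(x)\ge K_0(x):=\sum_i\pi_ie^{-xy_i}$, with
\[
\begin{array}{c|ccccccc}
 y_i&1/16&3/16&3/8&3/4&3/2&3&6\\\hline
 \pi_i&0.153&0.0908&0.1188&0.137&0.137&0.1188&0.0908
\end{array}
\]

\emph{Step 4: the upper bound.}
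We show that $\gamma(a)\le1.033\,\gamma_\infty$ for all $a$. This suffices, since
$1.033\,\gamma_\infty=0.33327\ldots<1/3$.

First let $a\le0.26$. By self-decomposability of $X_a$, the law of $X_a+RX_2$ given
$R$ has $\mathcal G_{a+2,R}$ as a convolution factor. As $\E R^{-2}=3$,
\eqref{eq:Lambda} gives
\[
 \frac{\gamma(a)}{\gamma_\infty}\le\frac{3a}{\Lambda_0(a+1)}
 \le\frac{0.78}{\Lambda_0(1.26)}<1.02 .
\]

For larger $a$, choose $x_*>0$ and put $w=K_0(x_*)$, $j=-K_0'(x_*)$ and $Z=a+1+w$.
The function $a+1+K_0$ is log-convex, so
$a+1+K(x)\ge Z\exp\{-j(x-x_*)/Z\}$. By \eqref{eq:levy}, the law of $X_a+\xi$ has as a
convolution factor the Gamma law with shape $Ze^{jx_*/Z}$ and scale $(1+j/Z)^{-1}$.
Hence
\begin{equation}\label{eq:final}
 \frac{\gamma(a)}{\gamma_\infty}\le\frac{a(1+j/Z)^2}{\Lambda_0(a+\delta)}
 \qquad\text{whenever}\quad 1-a<\delta\le w+jx_*+\frac{(jx_*)^2}{2Z}.
\end{equation}
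In the numerator we round $w$ down and $j$ up. The numerator is then concave in
$a$, since its second derivative is at most $\{2j^2-4j(1+w)\}/Z^3<0$. It thus lies
below its tangent at any point $a_0$. Let $\ell$ be this tangent with its
coefficients rounded up. The following choices satisfy the condition in
\eqref{eq:final} throughout the stated ranges.
\[
\begin{array}{cccccccc}
\toprule
 \text{range of }a&x_*&w\ge&j\le&\delta&a_0&\ell(a)&
 \ell(a)/\Lambda_0(a+\delta)\text{ at the ends}\le\\\midrule
 {[0.26,\,0.6]}&1/3&0.585&0.475&0.749&0.6&1.337a+0.088&0.997,\ \ 1.026\\
 {[0.6,\,1]}&2/3&0.470&0.256&0.646&0.9&1.137a+0.082&1.013,\ \ 1.026\\
 {[1,\,1.7]}&1&0.402&0.168&0.573&1.3&1.065a+0.083&1.032,\ \ 1.030\\
 {[1.7,\,\infty)}&1&0.402&0.168&0.569&2.5&1.0305a+0.144&1.033,\ \ 1.031\\
\bottomrule
\end{array}
\]
The last entry bounds the limit as $a\to\infty$. Since $\ell$ is affine and
$\Lambda_0$ is concave, the inequality $\ell(a)\le1.033\,\Lambda_0(a+\delta)$
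extends from the ends of each range to the whole range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
We first show that $f(z):=e^{-z}(1+z^{-1/2})-2E_1(z)$ is positive. With $u=\sqrt z$,
\[
 f'(z)=-e^{-z}z^{-3/2}(u^3+u^2-2u+\tfrac12).
\]
The cubic has exactly two positive roots, and the smaller lies in $(0.314,0.316)$.
So $f$ decreases, then increases, then decreases to zero. Its only local minimum
lies in $(0.0985,0.1)$. On that interval $e^{-z}(1+z^{-1/2})>3.76$, while
$2E_1(z)\le2(z-\log z-0.577)<3.68$. Hence $f>0$, that is,
$2E_1-p_1\le\sqrt\pi\,p_{1/2}$.

Put $d=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+1/2)$. By \eqref{eq:g},
\[
 -g_a(x)\le a\{\sqrt\pi\,p_{a+1/2}(x)-p_a(x)\}
 =p_{a+1}(x)\Big(\frac{ad}{\sqrt x}-\frac{a^2}x\Big)\le\frac{M(a)d^2}4 .
\]
The inequality of \citet{Watson} states that $d^2\le1+\pi a$ for $a\ge0$. For
$a\le1$, the monotonicity properties noted before Theorem~\ref{thm:small} give
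$M(a)\le\min\{1,1/(e\sqrt a)\}$. The product of these two bounds increases on
$(0,e^{-2}]$ and is convex in $\sqrt a$ on $[e^{-2},1]$. Comparing its values at
$e^{-2}$ and $1$, we conclude that $-g_a\le(1+\pi)/(4e)<0.381$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Azmoodeh et~al.(2020)]{AEK}
E.~Azmoodeh, P.~Eichelsbacher and L.~Knichel.
Optimal Gamma approximation on Wiener space.
\emph{ALEA} 17 (2020). arXiv:1902.02658.

\bibitem[Bailly et~al.(2026)]{BRSS}
G.~Bailly, F.~Rapin, Y.~Swan and R.~von Sachs.
Explicit Gamma--Stein bounds for Satterthwaite's approximation.
arXiv:2609.17880.

\bibitem[Chojnacki(2008)]{Chojnacki}
W.~Chojnacki.
Some monotonicity and limit results for the regularised incomplete gamma function.
\emph{Ann. Polon. Math.} 94 (2008), 283--291.

\bibitem[Cifarelli and Regazzini(1990)]{CR}
D.~M. Cifarelli and E.~Regazzini.
Distribution functions of means of a Dirichlet process.
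\emph{Ann. Statist.} 18 (1990), 429--442.

\bibitem[Clark(2026)]{Clark}
S.~P. Clark.
Moment-optimal Gamma approximation of Bessel process exit times.
arXiv:2610.19233.

\bibitem[Hallman(2024)]{Hallman}
E.~Hallman.
Extremal bounds for Gaussian trace estimation.
arXiv:2411.15454.

\bibitem[Liu and Xia(2022)]{LiuXia}
Q.~Liu and A.~Xia.
Geometric sums, size biasing and zero biasing.
\emph{Electron. Commun. Probab.} 27 (2022). arXiv:2106.03014.

\bibitem[Roosta-Khorasani and Sz\'ekely(2015)]{RS}
F.~Roosta-Khorasani and G.~J. Sz\'ekely.
Schur properties of convolutions of gamma random variables.
\emph{Metrika} 78 (2015). arXiv:1601.04731.

\bibitem[Satterthwaite(1946)]{Satt}
F.~E. Satterthwaite.
An approximate distribution of estimates of variance components.
\emph{Biometrics Bull.} 2 (1946), 110--114.

\bibitem[Schilling et~al.(2012)]{SSV}
R.~L. Schilling, R.~Song and Z.~Vondra\v{c}ek.
\emph{Bernstein Functions}, 2nd ed. De Gruyter, 2012.

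\bibitem[Sz\'ekely and Bakirov(2003)]{SB}
G.~J. Sz\'ekely and N.~K. Bakirov.
Extremal probabilities for Gaussian quadratic forms.
\emph{Probab. Theory Related Fields} 126 (2003), 184--202.

\bibitem[Watson(1959)]{Watson}
G.~N. Watson.
A note on Gamma functions.
\emph{Edinburgh Math. Notes} 42 (1959), 7--9.

\bibitem[Welch(1938)]{Welch}
B.~L. Welch.
The significance of the difference between two means when the population
variances are unequal.
\emph{Biometrika} 29 (1938), 350--362.

\bibitem[Yamazato(1978)]{Yamazato}
M.~Yamazato.
Unimodality of infinitely divisible distribution functions of class $L$.
\emph{Ann. Probab.} 6 (1978), 523--531.

\bibitem[Zhang(2005)]{Zhang}
J.-T. Zhang.
Approximate and asymptotic distributions of chi-squared-type mixtures with
applications.
\emph{J. Amer. Statist. Assoc.} 100 (2005), 273--285. Correction: 111 (2016),
1370--1371.

\end{thebibliography}

\end{document}
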